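# On the Geometries in Which a Stochastic Linesearch May Reuse Its Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic Armijo search usually tests its step on the batch that produced the step. We determine in which geometries this is sound, for composite problems with samplewise smooth losses and bounded gradient variance. The governing quantity is an entropy $V$ that counts convexly separated points in a thin slice of the unit ball.

In every norm, batches of size of order $1+V$ recover the stationarity guarantee of the method tuned with the smoothness constant $L$. The constants depend only on the search parameters, the slice depth and $sL$, where $s$ is the largest trial stepsize. Conversely, suppose that a face of the ball has entropy $V$, that $sL$ is large enough, and that each search starts from $s$. For every batch size $N\le V/10$ there is then a convex problem, with a polyhedral regularizer and variance $O(e^{-V/(2N)})$, whose expected residual stays above a constant forever.

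These bounds yield a necessary and sufficient condition for dimension-free guarantees. For $\ell_p$ and Schatten-$p$ norms it holds exactly when $1<p<\infty$. At $p=1$ and $p=\infty$, for fixed large $sL$, the critical batch size is proportional to the number $d$ of variables, and smaller batches amplify the variance by $\exp(\Theta(d/N))$ in the worst case. Unconstrained sign and spectral descent can also fail. Using each batch first for a test and then for the next direction removes the obstruction in every norm.

## 1 Introduction

Let $\|\cdot\|$ be an arbitrary norm on $\mathbb R^d$. Our subject is the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+r(x),\qquad f(x)=\mathbb E[F(x,\xi)],\tag{1}$$

with smooth, possibly nonconvex losses $F(\cdot,\xi)$ and a proper closed convex function $r$. When the smoothness constant is known, minibatch proximal steps converge in any norm, down to the noise level of the minibatch gradient. A linesearch is meant to achieve this without the constant.

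Some stochastic searches test a step with separate estimates (Paquette & Scheinberg, 2020). Others reuse the batch that gave the direction. Reuse was analyzed in Euclidean geometry under interpolation by Vaswani et al. (2019), and under bounded gradients by Wang et al. (2025). Our starting point is Anonymous (2027), which removes both conditions and treats $\ell_p$ geometry for $1<p\le2$. Its proof needs a strongly convex proximal term, which keeps the sampled step near a step independent of the batch. It leaves out $p=1$, which it singles out as important, and all $p>2$. Also excluded are the geometries of sign descent (Bernstein et al., 2018) and of spectral descent and Muon (Carlson et al., 2015; Jordan et al., 2024).

Sample-dependent stepsizes are known to be biased (Orvieto et al., 2022), and in-sample feedback can mislead online stepsize learning (Zhang et al., 2026). The failure studied here occurs even when the gradient variance is exponentially small. If the unit ball has a large face, tiny gradient noise decides which point of that face becomes the step. The step can then identify the batch, and the test accepts a decrease that only this batch sees. The closest constructions concern overfitting in stochastic convex optimization. We adapt the omitted-cap losses of Feldman (2016), and the idea of recording a sample in an iterate from Schliserman et al. (2025).

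Our contributions are the following.

- **Convergence in every norm.** Theorem 1 bounds the effect of batch reuse by a slice entropy. It allows any batch size, any gradient estimator and any choice among nonunique proximal steps.
- **A converse in every norm.** Theorem 2 turns large entropy of the same kind into a convex problem on which the minibatch method fails. Corollary 1 characterizes the families of norms with dimension-free guarantees.
- **Sharp dependence on dimension.** Corollary 2 treats all $\ell_p$ and Schatten-$p$ norms. In particular, the guarantee of Anonymous (2027) does not extend to $p=1$ under its assumptions, even with constants polynomial in $d$. Theorem 3 gives failures of sign and spectral descent with $r\equiv0$.
- **A remedy.** Proposition 2 shows that reordering the two uses of each batch is safe in every norm, at the cost of one extra batch in total.

**Organization.** Section 2 defines the entropy. Sections 3 and 4 give the upper and lower bounds, and Section 5 specializes them. The appendices contain the proofs.

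## 2 Preliminaries

Write $B$ for the unit ball and $\|\cdot\|_*$ for the dual norm. Stationarity is measured by

$$\operatorname{res}(x):=\inf\{\|\nabla f(x)+u\|_*:u\in\partial r(x)\}.$$

We use the assumptions of Anonymous (2027), with a general norm.

**Assumption 1.** *The functions $f$ and $F(\cdot,\xi)$ are continuously differentiable on an open set containing $\operatorname{dom}r$, and $G(x,\xi):=\nabla F(x,\xi)$ has mean $\nabla f(x)$. For all $x,y\in\operatorname{dom}r$ and all $\xi$,*

$$\|G(x,\xi)-G(y,\xi)\|_*\le L\|x-y\|,\qquad \mathbb E\|G(x,\xi)-\nabla f(x)\|_*^2\le\sigma^2 .$$

**Assumption 2.** *The starting point is deterministic and $\Delta:=\Phi(x_0)-\inf\Phi<\infty$.*

Let $\widehat f$ be the average of $N$ independent losses. Its noise level is

$$\nu_N^2:=\sup_{x\in\operatorname{dom}r}\mathbb E\|\nabla\widehat f(x)-\nabla f(x)\|_*^2\le\sigma^2 .$$

Fix any measurable selection

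$$z(g,t;x)\in\operatorname*{arg\,min}_z\Big\{\langle g,z\rangle+r(x+z)+\frac{\|z\|^2}{2t}\Big\}.\tag{2}$$

Our benchmark is $K$ minibatch steps (2) with $t=1/L$ and no test. Appendix A.1 checks that, in every norm, a uniformly chosen iterate satisfies

$$\mathbb E\operatorname{res}^2(x_{\rm out})\le 32L\Delta/K+34\nu_N^2 .\tag{3}$$

**Definition 1 (Slice entropy).** A finite set is *convexly $\eta$-separated* if each of its points is at distance at least $\eta$ from the convex hull of the others. Singletons qualify. For $\|w\|_*=1$ and $\delta\in[0,1]$, let

$$S(w,\delta):=\{u\in B:\langle w,u\rangle\ge1-\delta\}.$$

We write $V(\eta,\delta)$ for the logarithm of the largest size of a convexly $\eta$-separated subset of any $S(w,\delta)$.

The sets $S(w,0)$ are the exposed faces of $B$. The entropy is nondecreasing in $\delta$, and comparing volumes gives

$$0\le V(\eta,\delta)\le d\log(1+2/\eta).\tag{4}$$

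This notion of separation is a two-sided form of the convexified packing of Artstein et al. (2004).

## 3 Same-Batch Linesearch in an Arbitrary Norm

**Algorithm 1.** Choose $x_0\in\operatorname{dom}r$, $s>0$, $c,\beta\in(0,1)$, a batch size $N$, a horizon $K$, and a reset set $\mathcal R\ni0$. For $k=0,\dots,K-1$:

1. Draw a fresh batch $\mathcal S_k$ of $N$ independent samples, with average loss $\widehat f_k$.
2. Form a gradient estimate $v_k$, measurably, from $\mathcal S_k$ and the past. Put
$$H_k(x)=\widehat f_k(x)+\langle v_k-\nabla\widehat f_k(x_k),x-x_k\rangle .$$
3. Let $\tau_k=s$ if $k\in\mathcal R$, and $\tau_k=t_{k-1}$ otherwise.
4. Let $t_k$ be the first $t\in\{\tau_k,\beta\tau_k,\dots\}$ for which $z=z(v_k,t;x_k)$ satisfies
$$(H_k+r)(x_k+z)\le(H_k+r)(x_k)-c\|z\|^2/t .\tag{5}$$
Call this step $z_k$ and set $x_{k+1}=x_k+z_k$.

Return $x_{\rm out}$ uniformly from $x_1,\dots,x_K$.

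The *minibatch method* takes $v_k=\nabla\widehat f_k(x_k)$, so that $H_k=\widehat f_k$. In $\ell_p$ with $1<p\le2$, it is SPL-MB of Anonymous (2027) after stepsizes are rescaled by $p-1$. The affine correction in $H_k$ comes from that paper's variance-reduced method.

### 3.1 Well-definedness and convergence rate

Put $\kappa:=sL$. Increasing $L$ if necessary, we assume $\kappa\ge1$. The next fact is standard.

**Proposition 1.** *Under Assumption 1, every search terminates. Let $R:=\max\{1,\kappa/(2\beta(1-c))\}$. Every $t_k$ belongs to $\mathcal T:=\{s\beta^j:j\ge0\}\cap[s/R,s]$, whose size $J$ is at most $1+\log_{1/\beta}R$.*

**Theorem 1 (Upper bound).** *There is a constant $C$, depending only on $\kappa,c,\beta$, with the following property. Take any norm and any $\delta\in(0,1]$, and let $V=V(c/(900\kappa),\delta)$. Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $N$, $K$ and reset set,*

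$$\mathbb E\operatorname{res}^2(x_{\rm out})\le C\Big(\frac{L\Delta}K+\frac1{\delta^2K}\sum_{k<K}\mathbb E\|v_k-\nabla f(x_k)\|_*^2+\Lambda_N\sigma^2\Big),\tag{6}$$

*where $\Lambda_N=0$ if $N\ge C(1+V)$, and $\Lambda_N=e^{CV/N}$ otherwise. For the minibatch method, the middle term is at most $\nu_N^2/\delta^2$.*

The proof does not require the step to be stable. It has three parts.

1. A step that is long relative to the gradient error points into a slice determined by the past.
2. That step is probably close to the convex hull of $O(e^V)$ independent copies of itself. This is a leave-one-out count in the spirit of Efron (1965).
3. On this hull, a smooth function is controlled by its values at averages of boundedly many vertices. This is Maurey's method (Pisier, 1981), applied to function values as in Shalev-Shwartz et al. (2010).

**Remark 1.** Assumption 1 concerns only $\operatorname{dom}r$. If it holds on all of $\mathbb R^d$ and $B$ is a polytope with $P$ vertices, then (6) also holds with $\delta=1$ and $V=\log P$. See the end of Appendix A.3.

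### 3.2 Testing first

The *staggered method* draws one extra batch $\mathcal S_{-1}$ and takes $v_k=\nabla\widehat f_{k-1}(x_k)$. Each batch first tests a step and then supplies the next direction, the order used in prequential evaluation (Dawid, 1984). The method uses $(K+1)N$ samples in total and $2N$ sample gradients per iteration.

**Proposition 2.** *Under Assumptions 1 and 2, in every norm and for every $N$, $K$ and reset set, the staggered method satisfies*

$$\mathbb E\operatorname{res}^2(x_{\rm out})\le C\big(L\Delta/K+\nu_N^2+\sigma^2/N\big),\tag{7}$$

*where $C$ depends only on $\kappa,c,\beta$ and is polynomially bounded in $\kappa$.*

## 4 Failure Below the Critical Batch Size

We normalize $s=1$. Dividing $F$ and $r$ by $s$ gives the general case.

**Theorem 2 (Lower bound).** *Let $N\ge1$ and $n\ge4096$ be integers, and let $\eta\in(0,1]$. There is $\delta_0=\delta_0(N,n,\eta)>0$ such that the following holds for every norm with*

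$$V(\eta,\delta_0)\ge N\log(3n).$$

*There is a problem satisfying Assumptions 1 and 2, with convex losses, polyhedral $r$, and*

$$L=3150/\eta^2,\qquad\Delta\le3,\qquad\sigma^2\le C_0\,\eta^{-2}n^{-1/2},$$

*where $C_0$ is universal. On this problem, run the minibatch method with batch size $N$, $s=1$, any $c,\beta$ and any selection in (2). If every iteration is a reset, then*

$$\mathbb P\Big(\operatorname{res}(x_k)\ge\tfrac12\ \text{ and }\ \Phi(x_k)-\inf\Phi\ge\tfrac12\Big)\ge\tfrac12\qquad\text{for all }k\ge0.\tag{8}$$

*For an arbitrary reset set, (8) holds for $k\le\frac12(n/4)^{N/2}$.*

In particular, if the face entropy $V=V(\eta,0)$ is at least $10N$, we may take $n=\lfloor e^{V/N}/3\rfloor$. Then

$$\sigma^2\le2C_0\,\eta^{-2}e^{-V/(2N)}.\tag{9}$$

By (3) and (7), the tuned and staggered methods reach an expected squared residual of order $\sigma^2$ on the same problem.

**Corollary 1 (Dichotomy).** *Let $\mathcal N$ be any family of finite-dimensional norms. Consider the condition*

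$$\text{for every }\eta>0\text{ there is }\delta>0\text{ with }\ \sup_{\mathcal N}V(\eta,\delta)<\infty.\tag{10}$$

1. *If (10) holds, the minibatch method satisfies (7) under Assumptions 1 and 2, for every $N$, $K$ and reset set. The constant depends only on $\mathcal N,\kappa,c,\beta$.*
2. *If (10) fails, there is a fixed $L$ with the following property. For every $N$ and every $\sigma>0$, some norm in $\mathcal N$ admits a convex problem with constants $L$, $\sigma$ and $\Delta\le3$ on which the minibatch method, with $s=1$ and resets in every iteration, has $\mathbb E\operatorname{res}^2(x_{\rm out})\ge1/8$ for all $K$.*

## 5 Geometry Specializations

### 5.1 The $\ell_p$ and Schatten norms

Here the norm is $\ell_p$ on $\mathbb R^d$, or Schatten-$p$ on square matrices with $d$ entries. Fix $\kappa,c,\beta$. For the minibatch method with resets in every iteration, define the worst-case noise amplification

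$$\mathcal A(N):=\sup\ \limsup_{K\to\infty}\ \mathbb E\operatorname{res}^2(x_{\rm out})/\sigma^2 .$$

The supremum is over problems satisfying Assumptions 1 and 2 with $sL=\kappa$ and $\sigma>0$.

**Corollary 2.** *Consider the minibatch method under Assumptions 1 and 2.*

1. *If $1<p<\infty$, then (7) holds for every $N$, with $C$ depending only on $p,\kappa,c,\beta$.*
2. *Let $p\in\{1,\infty\}$ and $\kappa\ge12600$. There are a universal $a_0>0$ and a constant $C=C(\kappa,c,\beta)$ such that*

$$\mathbb E\operatorname{res}^2(x_{\rm out})\le C(L\Delta/K+\nu_N^2)\qquad\text{if }N\ge Cd,$$

$$a_0e^{a_0d/N}\le\mathcal A(N)\le Ce^{Cd/N}\qquad\text{if }N\le a_0d .$$

At $p=1$, minibatch gradients are accurate well before $N$ reaches $d$, since $\nu_N^2=O(\sigma^2\log d/N)$ (Anonymous, 2027, Lemma 1 and Section 5.1). The same-batch test nevertheless needs $N$ of order $d$. The strongly convex near-$\ell_1$ surrogate of that paper therefore avoids a real failure. By Remark 1, the failure also disappears for $N\ge C\log(2d)$ when Assumption 1 holds on all of $\mathbb R^d$.

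### 5.2 Unconstrained sign and spectral descent

Theorem 2 uses a purpose-built regularizer. In $\ell_\infty$ geometry none is needed.

**Theorem 3.** *Use the $\ell_\infty$ norm on $\mathbb R^d$ and $r\equiv0$, and suppose $q:=\lfloor(d-1)/(16N)\rfloor\ge1$. There is a problem satisfying Assumptions 1 and 2, with convex $f$, nonconvex losses, and*

$$L=703,\qquad\Delta\le1,\qquad\sigma^2\le2\cdot10^5e^{-q/32},$$

*on which the minibatch method with $s=1$, any $c,\beta$ and any reset set satisfies*

$$\mathbb P\big(\|\nabla f(x_k)\|_*\ge\pi/2\text{ for all }k\le K\big)\ge1-2KNe^{-q/128}.$$

*The same holds for the spectral norm, with $d$ replaced by the side length of the matrices.*

## 6 Conclusion

For composite problems, same-batch linesearch has dimension-free guarantees for every $sL$ exactly under the slice condition (10). For $\ell_p$ and Schatten norms, the two bounds give the same dependence on dimension and batch size, up to constants in the exponent.

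Some gaps remain. For a general individual norm, Theorems 1 and 2 evaluate the entropy at different scales and slice depths. We have not optimized the dependence on $sL$, and the constant in Theorem 1 grows rapidly with it. For spectral descent with $r\equiv0$, our bounds place the critical batch size only between the side length, up to logarithms, and its square. All lower bounds are worst-case constructions and do not show how often the failure occurs in practice.

## References

Anonymous. On stochastic proximal linesearch methods in $\ell_p$ geometry. Submitted to ICLR, 2027.

S. Artstein, V. Milman, S. Szarek, and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geometric and Functional Analysis*, 14, 2004.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

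S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Carlson, V. Cevher, and L. Carin. Stochastic spectral descent for restricted Boltzmann machines. *AISTATS*, 2015.

A. P. Dawid. Statistical theory: The prequential approach. *Journal of the Royal Statistical Society A*, 147, 1984.

B. Efron. The convex hull of a random set of points. *Biometrika*, 52, 1965.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online report, 2024.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

A. Orvieto, S. Lacoste-Julien, and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. *NeurIPS*, 2022.

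C. Paquette and K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM Journal on Optimization*, 30, 2020.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2010.

S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS*, 2019.

Q. Wang, U. V. Shanbhag, and Y. Xie. A parameter-free stochastic linesearch method (SLAM) for minimizing expectation residuals. arXiv:2512.14979, 2025.

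W. Zhang, W. Gao, Y. Ye, and M. Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.

## A Proofs of the Upper Bounds

### A.1 Proximal steps

Fix $x\in\operatorname{dom}r$, and let $z=z(g,t;x)$ and $\rho=\|z\|$. Optimality in (2) provides $w$ with

$$\|w\|_*=\rho/t,\qquad\langle w,z\rangle=\rho^2/t,\qquad-g-w\in\partial r(x+z).\tag{11}$$

Parts (a) and (b) of the next lemma follow Anonymous (2027, Lemma 2). Part (c) replaces its stability estimate.

**Lemma 1.**

(a) *$\langle g,z\rangle+r(x+z)-r(x)\le-\rho^2/t$.*

(b) *If $t'\ge t$ and $\rho'=\|z(g,t';x)\|$, then $\rho\le\rho'\le(t'/t)\rho$.*

(c) *Let $\bar z,\bar\rho,\bar w$ correspond to $(\bar g,t)$, and put $\epsilon=\|g-\bar g\|_*$. Then*

$$\rho\le\max\{2\bar\rho,6t\epsilon\},\qquad\bar\rho\le\max\{2\rho,6t\epsilon\}.$$

*If $\delta\in(0,1]$ and $\rho>6t\epsilon/\delta$, then $\bar\rho/2\le\rho\le2\bar\rho$ and $z/\rho\in S(t\bar w/\bar\rho,\delta)$.*

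*Proof.* Part (a) is the subgradient inequality for (11).

For (b), monotonicity of $\partial r$ gives

$$0\ge\langle w-w',z-z'\rangle\ge(\rho-\rho')(\rho/t-\rho'/t').$$

Both factors would be positive if $\rho>\rho'$, and both negative if $\rho'>(t'/t)\rho$.

For (c), monotonicity gives $\langle w-\bar w,z-\bar z\rangle\le\epsilon(\rho+\bar\rho)$. Since $t\langle w,\bar z\rangle\le\rho\bar\rho$,

$$(\rho-\bar\rho)^2+\big(\rho\bar\rho-t\langle\bar w,z\rangle\big)\le t\epsilon(\rho+\bar\rho).\tag{12}$$

Both terms on the left are nonnegative. If $\rho>2\bar\rho$, then $\rho^2/4\le\frac32t\epsilon\rho$, so $\rho\le6t\epsilon$. The other bound is symmetric.

If $\rho>6t\epsilon/\delta$, these bounds give $\bar\rho/2\le\rho\le2\bar\rho$. Dividing (12) by $\rho\bar\rho$ then gives $1-\langle t\bar w/\bar\rho,z/\rho\rangle\le3t\epsilon/\rho\le\delta$. □

*Proof of Proposition 1.* The function $H_k$ is $L$-smooth on $\operatorname{dom}r$, and $\nabla H_k(x_k)=v_k$. By Lemma 1(a), a trial changes $H_k+r$ by at most $-\rho^2/t+L\rho^2/2$. Hence every $t\le2(1-c)/L$ is accepted. Either $t_k=\tau_k$ or $t_k>2\beta(1-c)/L$, and the claim follows by induction. □

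Write $e_k=v_k-\nabla f(x_k)$ and $\rho_k=\|z_k\|$. By (11),

$$\operatorname{res}(x_{k+1})\le(L+1/t_k)\rho_k+\|e_k\|_*.\tag{13}$$

For the tuned method, Lemma 1(a) gives

$$\Phi(x_{k+1})-\Phi(x_k)\le-\tfrac L2\rho_k^2+\|e_k\|_*\rho_k\le-\tfrac L4\rho_k^2+\|e_k\|_*^2/L .$$

Summing and using (13) proves (3).

### A.2 The error at a batch-dependent point

Fix $x\in\operatorname{dom}r$ and call $z$ feasible if $x+z\in\operatorname{dom}r$. For a batch $\mathcal S$ of size $N$, define

$$Q(z,\xi)=F(x+z,\xi)-F(x,\xi)-\langle G(x,\xi),z\rangle,\qquad \mathcal E(z)=\frac1N\sum_{\xi\in\mathcal S}Q(z,\xi)-\mathbb E_\xi Q(z,\xi).$$

On the feasible set, $\nabla\mathcal E$ is $2L$-Lipschitz, $\nabla\mathcal E(0)=0$, and $|\mathcal E(z)|\le L\|z\|^2$.

For a fixed feasible $z$, we have $|Q(z,\xi)|\le L\|z\|^2/2$. Write $Q=\int_0^1\langle G(x+uz,\xi)-G(x,\xi),z\rangle\,du$. Minkowski's inequality gives

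$$\operatorname{Var}Q(z,\xi)\le4\sigma^2\|z\|^2.\tag{14}$$

Bennett's inequality implies that a mean of $N$ independent centered variables, each bounded by $a$ and of variance at most $v$, exceeds $u$ with probability at most $(ev/(au))^{Nu/a}$. Combine this with Hoeffding's inequality (for both, see Boucheron et al., 2013, Chapter 2). For fixed feasible $z$ with $\|z\|\le b$,

$$\mathbb P\big(|\mathcal E(z)|>\theta Lb^2\big)\le\psi(b):=2\min\Big\{e^{-2\theta^2N},\Big(\frac{4e\sigma^2}{\theta L^2b^2}\Big)^{\theta N}\Big\}.\tag{15}$$

**Lemma 2.** *Let $b,\theta>0$. Let $Z\subseteq bB$ be a fixed measurable set of feasible points whose convexly $\theta b$-separated subsets have at most $P$ elements. For every measurable function $\widehat z$ of the batch and every integer $m\ge1$,*

$$\mathbb P\big(\widehat z\in Z,\ |\mathcal E(\widehat z)|>7\theta Lb^2\big)\le P/m+m^{\lceil1/\theta\rceil}\psi(b).$$

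*Proof.* Put $y_0=\widehat z$. Let $y_1,\dots,y_m$ be copies of $\widehat z$ computed from independent batches. Call an index $i$ *isolated* if $y_i\in Z$ and

$$\operatorname{dist}\big(y_i,\operatorname{conv}\{y_j:j\ne i,\ y_j\in Z\}\big)\ge\theta b,$$

where the distance to the empty set is infinite. The points with isolated indices are distinct and convexly $\theta b$-separated, so there are at most $P$ of them. By exchangeability, $0$ is isolated with probability at most $P/(m+1)$.

Suppose that $\widehat z\in Z$ and $0$ is not isolated. Then some $\bar y\in\operatorname{conv}\{y_j:j\ge1,\ y_j\in Z\}$ lies within $\theta b$ of $\widehat z$. Since $\mathcal E$ is $2Lb$-Lipschitz on the feasible part of $bB$,

$$|\mathcal E(\widehat z)-\mathcal E(\bar y)|\le2\theta Lb^2 .$$

Hold all batches fixed and put $q=\lceil1/\theta\rceil$. Take independent $Y_1,\dots,Y_q$, supported on those $y_j$ and with mean $\bar y$. The martingale

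$$M_i=\bar y+\frac1q\sum_{j\le i}(Y_j-\bar y)$$

stays in their convex hull, which is feasible. Its increments have norm at most $2b/q$. The linear term in the Taylor expansion of $\mathcal E(M_i)$ about $M_{i-1}$ has mean zero, so

$$|\mathbb E_Y\mathcal E(M_q)-\mathcal E(\bar y)|\le q\,L(2b/q)^2\le4\theta Lb^2 .$$

Thus $|\mathcal E(\widehat z)|>7\theta Lb^2$ forces $|\mathcal E|>\theta Lb^2$ at some average of $q$ points $y_j\in Z$ with $j\ge1$, repetitions allowed. There are at most $m^q$ such averages, and they are independent of $\mathcal S$. A union bound with (15) completes the proof. □

### A.3 Proof of Theorem 1

Here $C,C_1$ denote constants depending only on $\kappa,c,\beta$. Put $\eta=c/(900\kappa)$, $\theta=2\eta$ and $D_k=\rho_k^2/t_k$. Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on the history before $\mathcal S_k$ is drawn. Let $\mathcal E_k$ be the function $\mathcal E$ for $x_k$ and $\mathcal S_k$.

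By definition,

$$H_k(x_k+z)-H_k(x_k)=f(x_k+z)-f(x_k)+\langle e_k,z\rangle+\mathcal E_k(z).$$

Hence (5) and Young's inequality give

$$\Phi(x_{k+1})-\Phi(x_k)\le-\frac{3c}4D_k+\frac sc\|e_k\|_*^2+|\mathcal E_k(z_k)|.\tag{16}$$

Also, (13) and $1/t_k\le RL$ give

$$\operatorname{res}^2(x_{k+1})\le2(1+\kappa)^2RL\,D_k+2\|e_k\|_*^2.\tag{17}$$

**Step 1: locating long steps.** For $t\in\mathcal T$, let $\bar\rho_t,\bar w_t$ correspond to $z(\nabla f(x_k),t;x_k)$, and put $\bar\rho=\bar\rho_s$. These quantities are determined by the past. Lemma 1(b) gives $\bar\rho/R\le\bar\rho_t\le\bar\rho$.

Call $z_k$ *long* if $\rho_k>6t_k\|e_k\|_*/\delta$. If $\bar\rho=0$, Lemma 1(c) shows that no step is long, and we take the event $\mathcal B_k$ below to be empty. Otherwise a long step belongs to $Z_{t_k}$, where

$$Z_t=\{z\text{ feasible}:\ \bar\rho_t/2\le\|z\|\le2\bar\rho_t,\ \ z/\|z\|\in S(t\bar w_t/\bar\rho_t,\delta)\}.$$

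A convexly $4\eta\bar\rho_t$-separated subset of $Z_t$ has at most $P:=\lceil2/\eta\rceil e^V$ points. To see this, divide $(0,2\bar\rho_t]$ into $\lceil2/\eta\rceil$ equal intervals and consider the points whose norms lie in one of them. Rescaling these points to the right endpoint moves each by at most $\eta\bar\rho_t$, so they remain convexly $2\eta\bar\rho_t$-separated. Their unit directions are therefore convexly $\eta$-separated, and number at most $e^V$.

Let $\mathcal B_k$ be the event that, for some $t\in\mathcal T$, the point $z=z(v_k,t;x_k)$ lies in $Z_t$ and satisfies $|\mathcal E_k(z)|>56\eta L\bar\rho_t^2$. There are three cases.

- A step that is not long has $|\mathcal E_k(z_k)|\le L\rho_k^2\le36Ls^2\|e_k\|_*^2/\delta^2$.
- Outside $\mathcal B_k$, a long step has $|\mathcal E_k(z_k)|\le224\eta L\rho_k^2\le cD_k/4$.
- Every long step has $|\mathcal E_k(z_k)|\le4L\bar\rho^2$.

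Consequently,

$$|\mathcal E_k(z_k)|\le\frac c4D_k+\frac{36Ls^2}{\delta^2}\|e_k\|_*^2+4L\bar\rho^2\mathbf 1_{\mathcal B_k}.\tag{18}$$

**Step 2: the exceptional event.** Set $p_0=c/(64\kappa R^2)$ and $m=\lceil2JP/p_0\rceil$. Then

$$\log\big(4Jm^{\lceil1/\theta\rceil}/p_0\big)\le C_1(1+V).$$

Apply Lemma 2 to each $Z_t$, with $b=2\bar\rho_t\ge2\bar\rho/R$. The two bounds in (15) show that $\mathbb P_k(\mathcal B_k)\le p_0$ whenever

$$N\ge\frac{C_1(1+V)}{2\theta^2}\qquad\text{or}\qquad L^2\bar\rho^2\ge\frac{eR^2\sigma^2}\theta\exp\Big(\frac{C_1(1+V)}{\theta N}\Big).\tag{19}$$

Lemma 1(b,c) gives, pathwise,

$$4L\bar\rho^2\le4LR^2\bar\rho_{t_k}^2\le16\kappa R^2\big(D_k+9s\|e_k\|_*^2\big).$$

If either condition in (19) holds, we take the conditional expectation of this bound and multiply by $p_0$. If both fail, then $4L\bar\rho^2\le C\Lambda_N\sigma^2/L$, after the factor $e^{C_1/(\theta N)}\le e^{C_1/\theta}$ is absorbed into $C$. In all cases,

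$$4L\bar\rho^2\,\mathbb P_k(\mathcal B_k)\le\frac c4\mathbb E_k\big[D_k+9s\|e_k\|_*^2\big]+\frac{C\Lambda_N\sigma^2}L.\tag{20}$$

**Step 3: summation.** We may assume $\mathbb E\|e_k\|_*^2<\infty$ for all $k$. Then $\mathbb E_kD_k<\infty$ by Lemma 1(c). Combining (16), (18) and (20) gives

$$\mathbb E_k\Big[\Phi(x_{k+1})-\inf\Phi+\frac c4D_k\Big]\le\Phi(x_k)-\inf\Phi+\frac CL\Big(\frac{\mathbb E_k\|e_k\|_*^2}{\delta^2}+\Lambda_N\sigma^2\Big).$$

All terms are nonnegative, and their expectations are finite by induction. Summing over $k$ and applying (17) proves (6). □

For Remark 1, $\mathcal E$ is smooth and (15) holds on all of $bB$. In Lemma 2, take $\bar y=\widehat z$ and draw the $Y_j$ from the $P$ vertices of $bB$. The probability bound becomes $P^{\lceil1/\theta\rceil}\psi(b)$. Steps 1–3 then apply with $\delta=1$ and $V=\log P$.

### A.4 Proof of Proposition 2

For the staggered method, the $J$ possible steps are fixed before $\mathcal S_k$ is drawn. Let $W_k$ be the maximum of $|\mathcal E_k(z)|/\|z\|$ over these steps, with $0/0=0$. By (14), $\mathbb EW_k^2\le4J\sigma^2/N$.

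Likewise, $x_{k+1}$ is one of $J$ points fixed before $\mathcal S_k$ is drawn. Therefore $\mathbb E\|e_{k+1}\|_*^2\le J\nu_N^2$, and the same bound holds for $e_0$.

Insert $|\mathcal E_k(z_k)|\le\frac c4D_k+\frac scW_k^2$ into (16) and sum:

$$\frac c2\sum_{k<K}\mathbb ED_k\le\Delta+\frac{KsJ}c\Big(\nu_N^2+\frac{4\sigma^2}N\Big).$$

Now (17) gives (7). □

## B Proofs of the Lower Bounds

The construction makes the method alternate between the origin and a point that identifies the latest batch.

### B.1 The problem in Theorem 2

Put

$$m=nN,\qquad\gamma=1/n,\qquad\alpha=(4/n)^{N/2},\qquad A=1400/\eta^2 .$$

Since $n\ge4096$, we have $N^2\alpha\le2n^{-1/2}\le1/32$.

The number of multisets of size $N$ from $\{1,\dots,m\}$ is $M=\binom{m+N-1}N\le(3n)^N$. Give label $i$ the value $\theta_i=(N+1)^{i-m}\in(0,1]$. By uniqueness of base-$(N+1)$ expansions, the mean values of two different multisets differ by at least $g_1:=(N+1)^{-m}$. List the multisets as $I_1,\dots,I_M$, with means $\bar\theta_1<\dots<\bar\theta_M$. Define

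$$g_2=\eta/M^3,\qquad\mu=\gamma g_1g_2/2,\qquad\delta_0=\mu\eta/600 .$$

These numbers depend only on $N,n,\eta$.

By hypothesis, some slice $S(w,\delta_0)$ contains convexly $\eta$-separated points $u_1,\dots,u_M$. The separation theorem gives $w_a$ with $\|w_a\|_*\le1$ and

$$\langle w_a,u_a-u_b\rangle\ge\eta\qquad(b\ne a).$$

**The regularizer.** Take $\zeta=M^{-1}\sum_aU_aw_a$, where the $U_a$ are independent and uniform on $[-1,1]$. For $a\ne b$, the quantity $\langle\zeta,u_a-u_b\rangle$ is affine in $U_a$ with slope at least $\eta/M$. Its absolute value is below $g_2$ with probability at most $M^{-2}$. We can therefore fix $\zeta$ with $\|\zeta\|_*\le1$ for which the numbers $\zeta_a:=\langle\zeta,u_a\rangle$ are $g_2$-separated. Relabel the points so that $\zeta_1<\dots<\zeta_M$.

Set $h_1=0$ and $h_{b+1}=h_b+\frac\gamma2(\bar\theta_b+\bar\theta_{b+1})(\zeta_{b+1}-\zeta_b)$, so that $0\le h_b\le2\gamma$. Let $o_a(b)=h_b-\gamma\bar\theta_a\zeta_b$. The difference

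$$o_a(b+1)-o_a(b)=\gamma\Big(\frac{\bar\theta_b+\bar\theta_{b+1}}2-\bar\theta_a\Big)(\zeta_{b+1}-\zeta_b)$$

is at least $\mu$ for $b\ge a$ and at most $-\mu$ for $b<a$. Hence

$$o_a(b)\ge o_a(a)+\mu\quad(b\ne a),\qquad|o_a(a)|\le3\gamma.\tag{21}$$

Define

$$r(x)=\min\Big\{\sum_b\lambda_bh_b:\ x=\sum_b\lambda_bu_b,\ \lambda\ge0,\ |\lambda|:=\sum_b\lambda_b\le1\Big\}.$$

This function is nonnegative, convex and polyhedral, with $r(0)=0$. Its domain is $\mathcal P=\operatorname{conv}\{0,u_1,\dots,u_M\}\subseteq B$.

**The caps.** Put $\ell_a=w+\frac14(w_a-\langle w_a,u_a\rangle w)$, so that $\|\ell_a\|_*\le3/2$. We have

$$\langle\ell_a,u_b\rangle=1+\tfrac14\langle w_a,u_b-u_a\rangle-(1-\langle w,u_b\rangle)\big(1-\tfrac14\langle w_a,u_a\rangle\big).$$

It follows that

$$1-2\delta_0\le\langle\ell_a,u_a\rangle\le1,\qquad0.49\le\langle\ell_a,u_b\rangle\le1-\eta/4\quad(b\ne a).\tag{22}$$

Let $\phi_a(x)=\frac12(\langle\ell_a,x\rangle-1+\eta/8)_+^2$. If $\phi_a(x)>0$ and $x=\sum_b\lambda_bu_b$ as above, then

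$$1-\eta/8<\lambda_a+(1-\lambda_a)(1-\eta/4),$$

which forces $\lambda_a>1/2$. Thus at most one cap is positive at any point of $\mathcal P$. Along a segment in $\mathcal P$, the gradient of any sum of distinct caps is continuous and piecewise affine, with at most one cap contributing on each piece. Such a sum is therefore $\frac94$-smooth on $\mathcal P$.

**The losses.** Let $\xi=0$ with probability $\alpha$. Otherwise let $\xi$ be uniform on $\{1,\dots,m\}$. Define

$$F(x,0)=4N\langle w,x\rangle,\qquad F(x,i)=-2\langle w,x\rangle-\gamma\theta_i\langle\zeta,x\rangle+A\sum_{a:\,i\notin I_a}\phi_a(x),$$

and start at $x_0=0$. Every loss is convex, and is $L$-smooth on $\mathcal P$ with $L=9A/4=3150/\eta^2$. Since $\Phi(0)=0$ and $\Phi\ge-2-\gamma$, we have $\Delta\le3$.

For the variance, fix $x\in\mathcal P$ and let $g=-2w+A\sum_a\nabla\phi_a(x)$. The cap term has norm at most $3A\eta/16\le263/\eta$. If a cap is positive at $x$, a nonzero label omits it with probability at most $1/n$. Therefore

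$$\mathbb E\|G(x,\xi)-g\|_*^2\le2\gamma^2+\frac2n\Big(\frac{263}\eta\Big)^2+\alpha\Big(4N+2+\frac{263}\eta\Big)^2=O(\eta^{-2}n^{-1/2}).$$

Centering at $\nabla f(x)$ instead of $g$ costs at most a factor of four. This proves the stated bound on $\sigma^2$.

### B.2 The dynamics

Let $\mathcal C_a=\{x\in\mathcal P:\|x-u_a\|\le\eta/100\}$ and $\mathcal C=\{0\}\cup\bigcup_a\mathcal C_a$. By (22),

$$\langle\ell_a,x\rangle-1+\eta/8\ge\eta/10\qquad(x\in\mathcal C_a).\tag{23}$$

We first note a criterion for returning to the origin. For $x\in\mathcal P$ and $x'=\sum_b\lambda_bu_b\in\mathcal P$,

$$\tfrac12\|x'-x\|^2-\tfrac12\|x\|^2\ge-\|x\|\|x'\|\ge-|\lambda| .$$

Since $r\ge0=r(0)$, it follows that

$$\langle v,u_b\rangle>1\text{ for all }b\quad\Longrightarrow\quad x+z(v,1;x)=0.\tag{24}$$

Consider a search whose first trial is $t=1$.

**(i) From the origin, the batch $I_a$ leads to $\mathcal C_a$.** The gradient is $v=-2w-\gamma\bar\theta_a\zeta$. Write the trial step as $z=\sum_b\lambda_bu_b$, with $\lambda$ attaining $r(z)$. Then $\|z\|\ge(1-\delta_0)|\lambda|$. By (21), its value in (2) is at least

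$$-2|\lambda|+|\lambda|o_a(a)+\mu(|\lambda|-\lambda_a)+\tfrac12|\lambda|^2-\delta_0 .$$

The value at $u_a$ is at most $-2+2\delta_0+o_a(a)+\frac12$. Optimality of $z$ gives

$$(1-|\lambda|)\Big(2-o_a(a)-\frac{1+|\lambda|}2\Big)+\mu(|\lambda|-\lambda_a)\le3\delta_0 .$$

The factor multiplying $1-|\lambda|$ is at least $1/2\ge\mu$. Hence $1-\lambda_a\le3\delta_0/\mu=\eta/200$, and $z\in\mathcal C_a$.

Only $\phi_a$ is positive at $z$, and every member of the batch omits it. Thus $\widehat f(z)-\widehat f(0)=\langle v,z\rangle$. By Lemma 1(a), the trial is accepted.

**(ii) From $x\in\mathcal C_a$, a batch with no label $0$ and at least half of its labels outside $I_a$ leads to the origin.** By (22) and (23),

$$\langle v,u_b\rangle\ge-2-\gamma+0.49\cdot\frac A2\cdot\frac\eta{10}>1\qquad\text{for all }b.$$

The trial point is $0$ by (24). It is accepted because $(\widehat f+r)(0)=0$ and

$$(\widehat f+r)(x)\ge-2-\gamma+\frac A4\Big(\frac\eta{10}\Big)^2\ge1\ge c\|x\|^2 .\tag{25}$$

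**(iii) From any $x\in\mathcal P$, a batch containing the label $0$ leads to the origin.** By (22), cap gradients pair nonnegatively with every $u_b$. Hence $\langle v,u_b\rangle\ge4(1-\delta_0)-2-\gamma>1$, and (24) applies. Dropping the caps and $r$ similarly gives $(\widehat f+r)(x)\ge|\lambda|\ge\|x\|^2$ for $x=\sum_b\lambda_bu_b$. The trial is accepted.

*Proof of Theorem 2.* From a point of $\mathcal C$, one of (i)–(iii) applies unless $x\in\mathcal C_a$ and more than half of the new labels lie in $I_a$. That event has probability at most $2^Nn^{-N/2}=\alpha$. From any point, (iii) applies with probability at least $\alpha$.

If every iteration is a reset, $p_k:=\mathbb P(x_k\in\mathcal C)$ therefore satisfies

$$p_0=1,\qquad p_{k+1}\ge(1-\alpha)p_k+\alpha(1-p_k).$$

Induction gives $p_k\ge1/2$ for all $k$. For an arbitrary reset set, every accepted stepsize equals $1$ until the first exceptional event, so $p_k\ge1-k\alpha$.

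It remains to show that the points of $\mathcal C$ are far from stationary. No cap is positive at $u_a/2$, so

$$\Phi(u_a/2)\le\tfrac12\big[-2(1-\alpha)(1-\delta_0)+3\gamma+4N\alpha\big]\le-\tfrac12 .$$

A fresh label is nonzero and outside $I_a$ with probability at least $1/2$. The calculation in (25) thus gives $\Phi\ge1$ on $\mathcal C_a$. Also $\Phi(0)=0$. Every $x\in\mathcal C$ consequently lies within distance $1$ of a point where $\Phi$ is smaller by at least $1/2$. Since $\Phi$ is convex, $\operatorname{res}(x)\ge1/2$. □

### B.3 Proof of Corollary 1

Suppose (10) holds. Choose $\delta$ for $\eta=c/(900\kappa)$. Then $V$ is bounded over $\mathcal N$, so $\Lambda_N\le C'/N$ for a uniform constant $C'$. Theorem 1 gives (7).

If (10) fails, there is $\eta\in(0,1]$ for which $\sup_{\mathcal N}V(\eta,\delta)=\infty$ at every $\delta>0$. Given $N$ and $\sigma$, choose $n\ge4096$ with $C_0\eta^{-2}n^{-1/2}\le\sigma^2$. Some norm in the family then satisfies the hypothesis of Theorem 2. The constant $L=3150/\eta^2$ does not depend on $N$ or $\sigma$, and (8) gives the bound $1/8$. □

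## C Proofs for the Specializations

### C.1 Proof of Corollary 2

For $1<p<\infty$, the $\ell_p$ and Schatten-$p$ norms are uniformly convex, uniformly in dimension (Ball et al., 1994). That is, for each $\eta>0$ there is $\delta=\delta(p,\eta)>0$ such that $u,u'\in B$ and $\|(u+u')/2\|\ge1-\delta$ imply $\|u-u'\|<\eta$. Hence $V(\eta,\delta)=0$, and Corollary 1 proves part 1.

The upper bounds in part 2 follow from Theorem 1 with $\delta=1$, together with (4) and $\nu_N^2\le\sigma^2$. For the lower bound, by (8) and (9) with $\eta=1/2$, it suffices to show that $V(1/2,0)=\Omega(d)$ for large $d$.

We use two families, with the Euclidean or Frobenius inner product.

- There are $e^{\Omega(j)}$ vectors $\epsilon_a\in\{\pm1\}^j$ with $\langle\epsilon_a,\epsilon_b\rangle\le j/2$ for $a\ne b$. By Hoeffding's inequality, a random pair violates this with probability at most $e^{-j/8}$.
- There are $e^{\Omega(j^2)}$ matrices $O_a\in SO(j)$ with $\langle O_a,O_b\rangle\le j/2$ for $a\ne b$. A $\lambda$-Lipschitz function on $SO(j)$ exceeds its Haar mean by $u$ with probability at most $\exp(-(j-2)u^2/(24\lambda^2))$ (Meckes, 2019, Theorem 5.17). The trace has mean zero and is $\sqrt j$-Lipschitz.

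In both cases, a union bound over pairs gives the family. The following table lists points of the unit ball and separating functionals of dual norm one. Take $j$ as large as the dimension permits, and pad with zeros if necessary.

| Norm | Point $u_a$ | Functional $w_a$ | Face |
|---|---|---|---|
| $\ell_\infty$ | $(1,\epsilon_a)$ | $(0,\epsilon_a)/j$ | first entry equals 1 |
| $\ell_1$ | $(\mathbf 1+\epsilon_a,\mathbf 1-\epsilon_a)/(2j)$ | $(\epsilon_a,-\epsilon_a)$ | entries sum to 1 |
| spectral | $\operatorname{diag}(1,O_a)$ | $\operatorname{diag}(0,O_a)/j$ | first entry equals 1 |
| nuclear | $\frac1{2j}\begin{pmatrix}I&O_a\\O_a^\top&I\end{pmatrix}$ | $\begin{pmatrix}0&O_a\\O_a^\top&0\end{pmatrix}$ | trace equals 1 |

In each row, $\langle w_a,u_a\rangle=1$ and $\langle w_a,u_b\rangle\le1/2$ for $b\ne a$. The points are therefore convexly $\frac12$-separated. □

### C.2 Proof of Theorem 3

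Write $x=(y,u)\in\mathbb R\times\mathbb R^{d-1}$, and fix $q$ disjoint groups of $16N$ coordinates of $u$. In each group $l$, a sample independently chooses a uniform coordinate $j_l$ and a uniform phase $\omega_l\in[0,2\pi)$. Define

$$a(u,\xi)=\frac1q\sum_{l=1}^q\sin(u_{j_l}+\omega_l),\qquad F(x,\xi)=h(y)-\gamma a(u,\xi)-200\big(a(u,\xi)-\tfrac14\big)_+^2 .$$

Here $\gamma=\min\{1/200,e^{-q/64}\}$, $h(0)=0$, and $h'(y)=y+\operatorname{sgn}(y)\min\{|y|,\pi/4\}$. Start at $x_0=(\pi/4,0)$.

The law of $a(u,\xi)$ does not depend on $u$. Hence $f=h(y)+\text{const}$ is convex, and $\Delta=(\pi/4)^2\le1$. We have $\|\nabla a\|_1\le1$, and $\nabla a$ is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. The smoothness constant is thus at most $2+\gamma+400(1+3/4)\le703$.

The gradient noise has norm at most $\gamma+300\cdot\mathbf 1\{a>1/4\}$. Hoeffding's inequality gives $\mathbb P(a>1/4)\le e^{-q/32}$, which proves the variance bound.

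Suppose that $|y|\in[\pi/4,\pi/4+\gamma]$ and the search starts at $t=1$. Except with probability $Ne^{-q/32}$, every sample of the batch has $a(u,\xi)\le1/4$. On that event the trial step has length

$$\rho=\|v\|_1\in[\,|y|+\pi/4,\ |y|+\pi/4+\gamma\,]\subseteq[\pi/2,\pi/2+2\gamma].$$

It moves each coordinate with $v_j\ne0$ by $-\rho\operatorname{sgn}v_j$. The trial point $(y',u')$ therefore again has $|y'|\in[\pi/4,\pi/4+\gamma]$.

Fix one sample of the batch and write $\varphi_l=u_{j_l}+\omega_l$. If no other sample chose $j_l$, then almost surely

$$\sin(u'_{j_l}+\omega_l)=\sin\big(\varphi_l+\rho\operatorname{sgn}\cos\varphi_l\big)\ge|\cos\varphi_l|-2\gamma .$$

Let $X_l=|\cos\varphi_l|$ if no other sample chose $j_l$, and $X_l=-1$ otherwise. Before any conditioning on the batch, the $X_l$ are independent, lie in $[-1,1]$, and have mean at least $\frac{15}{16}\cdot\frac2\pi-\frac1{16}>0.53$. Their average is at least $0.53-1/8$, except with probability $e^{-q/128}$. When both events hold, $a(u',\xi)\ge3/8$.

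Thus, with probability at least $1-2Ne^{-q/128}$, the $u$-dependent part of every loss in the batch decreases by at least $200/64$. Meanwhile $h$ increases by at most $0.01$, and $\rho^2<2.6$. The trial is accepted, and the next search again starts at $1$. Since $\|\nabla f(x)\|_1=|y|+\pi/4\ge\pi/2$ throughout this cycle, a union bound over $K$ iterations proves the claim.

For the spectral norm, apply the same losses to the diagonal of the matrix. Taking the diagonal is a contraction into $\ell_\infty$, and the nuclear norm of a diagonal gradient is its $\ell_1$ norm. By (11), every trial step $Z$ at $t=1$ has $\|Z\|=\|v\|_1$ and $\langle v,Z\rangle=-\|v\|_1^2$. This forces $Z_{jj}=-\|v\|_1\operatorname{sgn}v_j$ whenever $v_j\ne0$, which is all the argument used. □
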